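# Graph Minors and the Breakdown Point of Gaussian Graphical Models with Arbitrary Corruption

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much corruption a Gaussian graphical model can withstand when an adversary may replace a fraction $\epsilon$ of the $n$ observations of each of the $d$ variables. Making no eigenvalue assumptions, we define the breakdown point as the supremum of those $\epsilon$ at which the precision matrix can be estimated within a bounded factor, uniformly over the model. We bound it from both sides by graph-minor parameters. A class of graphs has breakdown points bounded away from zero if and only if it has bounded treewidth. The breakdown point is exactly $1/(2\omega)$ for a chordal graph with clique number $\omega$, and is inversely proportional to treewidth, up to constants, for planar graphs. In the worst case over graphs of maximum degree $s\ge3$, it is of order $1/\sqrt{sd}$.

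Our guarantees hold for one estimator, which takes $\epsilon$ and a family of candidate graphs as input. For a known graph it is equivariant under the full linear symmetry group of the model, which answers a question of Wang & Gu (2017). Over graphs of treewidth below $k$, it attains the minimax relative spectral error $\sqrt{d/n}+\epsilon\sqrt{kd}$ up to a logarithmic factor, provided that $n\ge kd^2\log^2 n$ and the error bound is small. All guarantees need $n\gtrsim d$, and the estimator is not known to be computable in polynomial time.

## 1 Introduction

A Gaussian graphical model (GGM) on a graph $G$ consists of the laws $N_d(0,\Theta^{-1})$ whose precision matrix $\Theta$ vanishes at the non-edges of $G$. With clean data, sparsity of $G$ is what makes estimation feasible (Friedman et al., 2008; Cai et al., 2011).

Wang & Gu (2017) studied GGMs under *arbitrary corruption*, in which up to $n_2$ entries of each column of the data matrix are replaced. The entries need not lie in common rows, so every observation may be damaged. Assuming bounded eigenvalues and a bounded matrix $\ell_1$ norm, they showed that $n_2\lesssim\sqrt{n/\log d}$ corruptions do not change the usual rate. They ended by observing that their estimator, like most of its competitors, is not invariant under the group acting on the model (Davies & Gather, 2005; Draisma et al., 2013), and they left this problem open.

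An invariant treatment raises a more basic question: *at what corruption level does the model break down?* Eigenvalue assumptions hide this question, since under them even a constant estimator has bounded error. Without them, two guesses are natural. Counting damaged rows suggests $n_2/n\asymp1/d$. Since each conditional distribution involves only $s+1$ variables when the degree is $s$, one might instead hope for $n_2/n\asymp1/s$.

In this paper we show that both guesses are wrong, and that the answer depends on the minors of the graph. Our contributions are as follows.

- We bound the breakdown point from above through clique and grid minors, and from below through treewidth, the fractional Hadwiger number and the number of edges. The bounds coincide for chordal graphs. They match up to constants for planar graphs, for almost all graphs, and for the class of graphs of degree at most $s$, where the answer is $1/\sqrt{sd}$ for $s\ge3$.
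- We construct an estimator that achieves the lower bound. It does not need to know the graph, and when it does, it is equivariant under the whole group of Draisma et al. (2013).
- For large samples and small error, we determine the minimax rate over graphs of bounded treewidth up to a logarithmic factor, with no dependence on the condition number.

Section 2 reviews earlier work. Section 3 defines the problem and the estimator, Section 4 states the results, and Section 5 concludes. The proofs are in the appendices.

**Notation.** We write $[d]=\{1,\dots,d\}$, and $\mathbb R^S$ for the vectors supported on $S$. The Euclidean and spectral norms are $\|\cdot\|$, and the Frobenius norm is $\|\cdot\|_F$. The letters $c,C$ denote positive absolute constants. A sequence of sets is *$r$-admissible* if no element lies in more than $r$ of them.

In a graph, $N[j]$ is the closed neighborhood of $j$. Two vertex sets *touch* if they intersect or are joined by an edge. We use four graph parameters:

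- $\mathrm{tw}(G)$ is the treewidth.
- $h(G)$ is the largest $t$ such that $K_t$ is a minor of $G$.
- $\ell(G)$ is the largest $t$ such that the $t\times t$ grid is a minor of $G$.
- $h_f(G)$ is the *fractional Hadwiger number*: the largest total weight of a nonnegatively weighted family of pairwise touching connected sets in which each vertex is covered by weight at most one.

## 2 Related Work

Cellwise contamination was formalized by Alqallaf et al. (2009); see Hubert et al. (2026) for a survey. Öllerer & Croux (2015), Wang & Gu (2017) and Loh & Tan (2018) plug pairwise covariance estimates into the graphical lasso or CLIME. Some of these estimators have a 50% breakdown point, in the sense that the estimate stays bounded when the penalty is fixed. That property does not imply that the estimate stays within a bounded factor of the truth, which is what we require.

For unstructured covariance matrices, Raymaekers & Rousseeuw (2023) obtain a breakdown bound of about $1/d$ under an exact-fit condition, by changing one cell per row. Our construction for complete graphs is a minimax version of their idea. Liu et al. (2021) analyze mean estimation under per-variable budgets through couplings. Diakonikolas et al. (2025) do so for regression with isotropic covariates, and we use their coordinate-by-coordinate coupling in Theorem 4.5(b). These works do not relate breakdown to a conditional independence graph.

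Draisma et al. (2013) determine the symmetry group of a GGM and bound from above the breakdown point of equivariant estimators under *rowwise* outliers. Vogel & Tyler (2013) study robust estimation in graphical models, also without cellwise corruption. Kelner et al. (2019) learn certain GGMs from clean data without condition number bounds.

Several of our tools come from combinatorics. The parameter $h_f$ is due to Fox (2011) and Seymour. Our main inequality combines the orthogonal representation argument of Lovász (1979) with the fractional coloring theorem of Reed & Seymour (1998). Contracting an edge by a large quadratic penalty is standard for spectral graph parameters (Colin de Verdière, 1998). Crossing two wires in the plane by means of their sum is a classical device in circuit theory (see McColl, 1981).

## 3 Problem Setup and Estimation Method

### 3.1 Problem Setup

Let $\mathcal P(G)$ be the set of positive definite matrices that vanish at the non-edges of $G$. The statistician knows a family $\mathbb G$ of graphs on $[d]$, and knows that $\Theta^*$ lies in $\mathcal P(\mathbb G)=\bigcup_{G\in\mathbb G}\mathcal P(G)$. A known graph is the case $\mathbb G=\{G\}$.

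The clean observations $X_1,\dots,X_n$ are independent with law $N_d(0,\Theta^{*-1})$. An adversary who sees them chooses an $n_2$-admissible sequence $S_1,\dots,S_n\subseteq[d]$ and returns vectors $Z_i\in X_i+\mathbb R^{S_i}$. Throughout, $n\ge d\ge2$, $1\le n_2\le n$ and $\epsilon=n_2/n$.

We measure error by the relative spectral distance
$$\Lambda(\Theta,\Theta')=\min\{R\ge0: e^{-R}\Theta\preceq\Theta'\preceq e^R\Theta\}.$$
This is a metric with convex balls, and it is invariant under every invertible linear change of variables.

**Definition 3.1.** The *breakdown point* $\epsilon^*(\mathbb G)$ is the supremum of those $\epsilon_0$ for which there is $R<\infty$ with the following property. For all large $n$ and $n_2=\lfloor\epsilon_0n\rfloor$, some estimator satisfies $\mathbb P\{\Lambda(\widehat\Theta,\Theta^*)\le R\}\ge2/3$ for every $\Theta^*\in\mathcal P(\mathbb G)$ and every adversary.

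We next describe the symmetries. Write $i\trianglelefteq j$ if $N[i]\subseteq N[j]$ in every $G\in\mathbb G$. Let $\mathcal D$ be the set of invertible matrices $g$ with $g_{ij}=0$ unless $i\trianglelefteq j$. It is a group because $\trianglelefteq$ is reflexive and transitive. In each $G\in\mathbb G$,
$$i\trianglelefteq j,\quad i'\trianglelefteq j',\quad i'\in N[i]\quad\Longrightarrow\quad j\in N[j'].\tag{3.1}$$
Indeed, $i'\in N[j]$, and so $j\in N[i']\subseteq N[j']$. By (3.1), the map $\Theta\mapsto g^\top\Theta g$ preserves $\mathcal P(G)$.

Let $\mathcal A$ be the group generated by $\mathcal D$ and the permutation matrices that map $\mathbb G$ onto itself. For a single graph, Draisma et al. (2013) prove that $\mathcal A$ is the group of all invertible linear maps preserving the model.

### 3.2 Estimation Method

The estimator searches for a repair of the data that looks Gaussian. For $A\in\mathbb R^{d\times2d}$ and $U\subseteq[2d]$, let $\Pi_{A,U}$ be the orthogonal projection onto the span of the columns of $A$ indexed by $U$. With $C_0$ the absolute constant of Lemma A.3, call $\xi_1,\dots,\xi_n\in\mathbb R^d$ *regular* if the following three conditions hold.

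- **(R1)** $\|n^{-1}\sum_i\xi_i\xi_i^\top-I\|\le C_0\sqrt{d/n}$.
- **(R2)** $\|\sum_{i\in J}\xi_i\xi_i^\top\|\le C_0\big(d+|J|\log(en/|J|)\big)$ for every nonempty $J\subseteq[n]$.
- **(R3)** $\sum_i\|\Pi_{A,U_i}\xi_i\|^2\le C_0\big(n_2d\log(e/\epsilon)+d^2\log n\big)$ for every $A$ and every $n_2$-admissible sequence $(U_i)$.

The first two are resilience conditions of a familiar kind (Steinhardt et al., 2018). The third says that the sample cannot be sparsely approximated in any dictionary.

Call $\Theta\in\mathcal P(\mathbb G)$ *feasible* if there are $g\in\mathcal D$, an $n_2$-admissible sequence $(T_i)$ and vectors $Y_i\in Z_i+g\mathbb R^{T_i}$ such that $(\Theta^{1/2}Y_i)_i$ is regular. Following the minimum covariance determinant principle (Rousseeuw, 1984; Raymaekers & Rousseeuw, 2024), let $\mathcal K$ consist of the feasible matrices whose determinant is at least half the supremum over all feasible matrices. If $\mathcal K$ is nonempty and has finite $\Lambda$-diameter, set
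$$\widehat\Theta=\text{the centroid of the convex hull of }\mathcal K,\tag{3.2}$$
computed in the affine hull of $\mathcal K$. Otherwise the procedure reports failure, which counts as infinite error. All sets involved are semialgebraic, so $\widehat\Theta$ is measurable. For a known graph, $\widehat\Theta\in\mathcal P(G)$ by convexity.

**Proposition 3.2.** For every $a\in\mathcal A$, we have $\widehat\Theta(aZ_1,\dots,aZ_n)=a^{-\top}\widehat\Theta(Z_1,\dots,Z_n)a^{-1}$, and the failure set is invariant.

*Proof.* Replacing $(\Theta,Y_i)$ by $(a^{-\top}\Theta a^{-1},aY_i)$ applies one orthogonal map to all the vectors $\Theta^{1/2}Y_i$, which preserves regularity. If $a\in\mathcal D$, replace $g$ by $ag$. If $a$ is a permutation preserving $\mathbb G$, replace $(g,T_i)$ by $(aga^{-1},a(T_i))$. Thus the feasible set is equivariant. All determinants change by a common factor, and centroids commute with linear bijections. ∎

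## 4 Main Results

Define
$$\gamma(G)=\min\Big\{\mathrm{tw}(G)+1,\ \ 2h_f(G),\ \ \tfrac12\big(1+\sqrt{1+8|E(G)|}\big)\Big\}.$$
Let $\gamma$, $h$, $\ell$ and $m$ be the maxima of $\gamma(G)$, $h(G)$, $\ell(G)$ and $|E(G)|$ over $G\in\mathbb G$. The guarantees for (3.2) below hold for every $\Theta^*\in\mathcal P(\mathbb G)$ and every adversary.

**Theorem 4.1.** For every family $\mathbb G$,
$$\frac1{2\gamma}\ \le\ \epsilon^*(\mathbb G)\ \le\ \min\Big\{\frac1{2h},\ \frac6\ell\Big\}.$$
More precisely, the following hold.

(a) Let $\alpha=1-2\gamma\epsilon$, and suppose that $\alpha n\ge48(d+m)$. With probability at least $1-2e^{-d}$, the estimator (3.2) satisfies
$$\Lambda(\widehat\Theta,\Theta^*)\le Cd\big(d+\log(1/\alpha)\big).$$

(b) Suppose that $n_2\ge\min\{\lceil n/(2h)\rceil,\ 2\lceil3n/\ell\rceil\}$. For every estimator and every $R<\infty$, the infimum of $\mathbb P\{\Lambda(\widehat\Theta,\Theta^*)\le R\}$ over $\Theta^*$ and adversaries is at most $1/2$. This remains true if the graph is revealed and the adversary must choose the cells before the data are drawn.

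**Corollary 4.2.**

1. A class of graphs satisfies $\inf_G\epsilon^*(\{G\})>0$ if and only if it has bounded treewidth.
2. A chordal graph with clique number $\omega$ has $\epsilon^*=1/(2\omega)$. A cycle has $\epsilon^*=1/6$.
3. For $2\le t\le d$, the family of all graphs with at most $\binom t2$ edges has $\epsilon^*=1/(2t)$. So does the family of all graphs of treewidth below $t$.
4. For $3\le s<d$, the family of all graphs of maximum degree at most $s$ has
$$\frac1{2(1+\sqrt{sd})}\le\epsilon^*\le\frac2{\sqrt{(s-2)d}}.$$
If $s\to\infty$ and $s/d\to0$, then $\epsilon^*=(1+o(1))/(2\sqrt{sd})$.
5. A planar graph of treewidth $w$ has $\frac1{2(w+1)}\le\epsilon^*\le\frac{48}{w+1}$.
6. With probability tending to one, a uniformly random graph on $d$ vertices has $\epsilon^*$ between $\frac14-o(1)$ and $\frac12+o(1)$ times $\sqrt{\log_2d}/d$.

**Remark 4.3.** The treewidth term in $\gamma$ is what one would expect from estimating the covariance of each bag of a tree decomposition separately. For a bounded-degree expander, however, that approach tolerates only $\epsilon\asymp1/d$, while Theorem 4.1 gives $1/\sqrt d$. The gain comes from an inequality valid in every GGM: for every $r$-admissible sequence,
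$$\sum_i\mathrm{Cov}\big(X\mid X_{[d]\setminus S_i}\big)\ \preceq\ r\,\gamma(G)\,\mathrm{Cov}(X).$$
This is Lemma A.1 with $g=I$.

The upper bounds on $\epsilon^*$ apply to all estimators. Hence equivariance costs nothing in items 2 and 3, and at most a constant factor in items 4 to 6. The instances behind these upper bounds are necessarily ill-conditioned. They obstruct estimation of the whole matrix, and we make no claim about edge recovery.

Theorem 4.1(a) holds all the way up to $1/(2\gamma)$, but its error bound is large. For sparse graphs, giving up a constant factor in the budget yields a polynomial approximation factor.

**Theorem 4.4.** If $n\ge Cd$ and $\epsilon\le c/\sqrt{d+m}$, then with probability at least $1-e^{-d}$,
$$\frac{\Theta^*}{97\sqrt d}\ \preceq\ \widehat\Theta\ \preceq\ 97\sqrt d\,\Theta^*.$$

Over graphs of degree at most $s$, with $s\ge3$, the achievable factor therefore jumps from $O(\sqrt d)$ to infinity between $\epsilon=c/\sqrt{sd}$ and $\epsilon=C/\sqrt{sd}$. Our last theorem covers the regime of small error.

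**Theorem 4.5.** (a) Let $\Theta^*\in\mathcal P(G^*)$ with $G^*\in\mathbb G$ and $\gamma(G^*)\le k$. Put
$$\psi=\sqrt{d/n}+\sqrt{kd}\;\epsilon\log(e/\epsilon).$$
If $n\ge kd^2\log^2n$ and $\psi\le c$, then $\Lambda(\widehat\Theta,\Theta^*)\le C\psi$ with probability at least $1-e^{-d}$.

(b) Let $\mathbb G$ consist of all graphs of treewidth below an integer $k$, where $2\le k\le d$, and let $n\ge kd^2$. For every estimator there are $\Theta^*\in\mathcal P(\mathbb G)$ and an adversary such that, with probability at least $0.45$,
$$\Lambda(\widehat\Theta,\Theta^*)\ge c\min\big\{1,\ \sqrt{d/n}+\epsilon\sqrt{kd}\big\}.$$

**Remark 4.6.** In part (a), $\mathbb G$ may be the family of all graphs, so the estimator adapts to $k$. In the regime of the theorem, corruption is free over graphs of treewidth below $k$ exactly up to $n_2\approx\sqrt{n/k}$, apart from a logarithm. This is an invariant counterpart of the budget $\sqrt{n/\log d}$ of Wang & Gu (2017). Their result allows $n\ll d$. Part (b) shows that in the loss $\Lambda$, uniform consistency requires $n/d\to\infty$ even over forests.

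## 5 Conclusions and Future Work

Without eigenvalue assumptions, bounded degree does not protect a GGM against a constant fraction of corruption in each variable. Bounded treewidth is both necessary and sufficient, and the guarantee can be achieved equivariantly.

Three questions remain. We have not shown that the two sides of Theorem 4.1 agree up to a constant for every graph, although we conjecture that $\epsilon^*(\{G\})\asymp1/h_f(G)$. We have not determined the small-error rate over bounded-degree graphs. We also do not know whether the budget $n/\sqrt{sd}$ can be reached in polynomial time.

## A Auxiliary Lemmas

**Lemma A.1.** Let $G\in\mathbb G$, $\Theta\in\mathcal P(G)$ and $g\in\mathcal D$. For $B\subseteq[d]$, let $P_B$ be the orthogonal projection onto $W_B=\Theta^{1/2}(\mathbb R^B+g\mathbb R^B)$.

(i) If $B$ and $B'$ do not touch in $G$, then $W_B\perp W_{B'}$.

(ii) If $(D_i)$ is $r$-admissible, then $\sum_iP_{D_i}\preceq r\gamma(G)I$.

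*Proof.* Vectors in $\mathbb R^B+g\mathbb R^B$ are supported on $\{i: i\trianglelefteq j\text{ for some }j\in B\}$. Hence (i) follows from (3.1).

For (ii), form a graph $\mathcal H$ with one node for each connected component of each induced subgraph $G[D_i]$, keeping repetitions. Join two nodes when their sets touch. Each vertex of $G$ lies in at most $r$ nodes. By (i), $P_{D_i}$ is the sum of $P_B$ over the components $B$ of $D_i$.

Fix a unit vector $w$, and give the node $B$ weight $\|P_Bw\|^2$. By (i) and Bessel's inequality, every stable set of $\mathcal H$ has weight at most one. Summing this bound over an optimal fractional coloring gives
$$\sum_iw^\top P_{D_i}w\le\chi_f(\mathcal H),$$
where $\chi_f$ is the fractional chromatic number. It is at most the chromatic number $\chi=\chi(\mathcal H)$. We bound it in three ways.

*Treewidth.* Take an optimal tree decomposition of $G$ and replace each bag by the nodes that meet it. The bags meeting a connected set form a subtree, and two touching sets meet a common bag. This gives a tree decomposition of $\mathcal H$ with bags of size at most $r(\mathrm{tw}(G)+1)$. Hence $\chi\le r(\mathrm{tw}(G)+1)$.

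*Fractional Hadwiger number.* Suppose that $\mathcal H$ has a $K_t$ minor. The union of the nodes in each branch set is connected in $G$. These $t$ unions pairwise touch and cover each vertex at most $r$ times. Giving each of them weight $1/r$ shows that $t\le rh_f(G)$, as in Fox (2011, Proposition 1). Reed & Seymour (1998) proved that every graph $\mathcal H$ satisfies $\chi_f(\mathcal H)\le2h(\mathcal H)$. Hence $\chi_f(\mathcal H)\le2rh_f(G)$.

*Edges.* We may assume $\chi\ge r$. A color-critical subgraph of $\mathcal H$ has $N\ge\chi$ nodes and minimum degree at least $\chi-1$. If two connected sets $B,B'$ touch, then either they are the same singleton, or some edge $uv$ has $u\in B$ and $v\in B'$. A node has at most $r-1$ neighbors of the first kind. Each ordered edge accounts for at most $r^2$ ordered pairs of the second kind. Thus
$$\chi(\chi-r)\le N(\chi-r)\le2|E(G)|r^2,$$
which gives $\chi\le\frac r2\big(1+\sqrt{1+8|E(G)|}\big)$. ∎

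The next lemma provides nets whose size does not depend on any condition number.

**Lemma A.2.** Let $\Omega\subseteq\mathbb R^p$ and $f:\Omega\to[-1,1]^N$. Suppose that each coordinate of $f$ is a ratio of polynomials of degree at most $D$, with denominator positive on $\Omega$. For $0<\zeta<1$, the set $f(\Omega)$ contains a $\zeta$-net of itself, in the maximum norm, with at most $(CDN/\zeta)^p$ points.

*Proof.* By Warren's theorem, in the form given by Goldberg & Jerrum (1995), $N'\ge p$ polynomials of degree at most $D$ in $p$ variables realize at most $(8eDN'/p)^p$ sign vectors in $\{-,0,+\}^{N'}$. By repeating polynomials, the bound $(8eDN')^p$ holds for every $N'\ge1$.

Write $f_j=a_j/b_j$, and apply this to the at most $5N/\zeta$ polynomials $a_j-t\zeta b_j$ with integer $|t|\le\lceil1/\zeta\rceil$. Points with the same sign vector have images within $\zeta$ of each other. Choose one point for each sign vector realized on $\Omega$. ∎

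**Lemma A.3.** For a sufficiently large absolute constant $C_0$, independent standard Gaussian vectors $\xi_1,\dots,\xi_n$ are regular with probability at least $1-e^{-d}$.

*Proof.* With probability at least $1-2e^{-t^2/2}$, the singular values of a $j\times d$ standard Gaussian matrix lie within $\sqrt d+t$ of $\sqrt j$ (Vershynin, 2010, Corollary 5.35). Taking $j=n$ and $t=C\sqrt d$ gives (R1). Taking $t^2=C(d+j\log(en/j))$, with a union bound over all sets of each size $j$, gives (R2). Each fails with probability at most $e^{-d}/3$.

For (R3), we may shrink each $U_i$ so that its columns are linearly independent. There are at most $(e/\epsilon)^{2dn_2}$ admissible sequences. Fix one, and let $\Omega$ be the set of matrices $A$ for which every $A_{U_i}$ has full column rank. The entries of
$$\Pi_{A,U_i}=A_{U_i}(A_{U_i}^\top A_{U_i})^{-1}A_{U_i}^\top$$
are ratios of polynomials of degree at most $2d$ in $2d^2$ variables. Lemma A.2, with $N=nd^2$ and $\zeta=1/(nd)$, gives a net for the tuples $(\Pi_{A,U_i})_i$ of size at most $\exp(Cd^2\log n)$.

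Moving to a net point changes each projection by at most $1/n$ in spectral norm. Under (R1), this changes the sum in (R3) by at most $Cd$. At a fixed net point, the sum is chi-squared with $j\le2dn_2$ degrees of freedom. The inequality $\mathbb P(\chi_j^2>2j+3t)\le e^{-t}$ and a union bound now give (R3) outside a further event of probability $e^{-d}/3$. ∎

## B Proofs of the Guarantees

Put $\xi_i=\Theta^{*1/2}X_i$, and work on the event that $(\xi_i)$ is regular. Then $\Theta^*$ is feasible, with $g=I$, $T_i=S_i$ and $Y_i=X_i$.

Let $\Theta$ be any feasible matrix, with witnesses $g,T_i,Y_i$, and put $\eta_i=\Theta^{1/2}Y_i$. Then $(\eta_i)$ is regular, the sets $D_i=S_i\cup T_i$ are $2n_2$-admissible, and
$$Y_i-X_i\in L_i:=\mathbb R^{S_i}+g\mathbb R^{T_i}\subseteq\mathbb R^{D_i}+g\mathbb R^{D_i}.\tag{B.1}$$
Each proof below bounds all feasible matrices from above, so $\mathcal K$ is nonempty. Since $\Lambda$-balls are convex, it then suffices to bound $\Lambda(\Theta,\Theta^*)$ for $\Theta\in\mathcal K$.

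### B.1 Proof of Theorem 4.1(a)

Set $p=3(d+m)$, $q=\lceil\alpha n/4\rceil$ and $b=8(1+C_0)d/\alpha$. The hypothesis gives $q\ge4p$.

*Step 1: a uniform small-ball bound.* Consider any $\Theta\in\mathcal P(\mathbb G)$, any $g\in\mathcal D$, and any $U\subseteq[2d]$ indexing a submatrix $A$ of $[I,g]$ with independent columns. Let $M=\Theta^{1/2}\Theta^{*-1/2}$, and let $P$ be the orthogonal projection onto the range of $\Theta^{1/2}A$. Define
$$F(\Theta,g,U)=\frac{M^\top(I-P)M}{\|M\|_F^2}=\frac{\Theta^{*-1/2}\big(\Theta-\Theta A(A^\top\Theta A)^{-1}A^\top\Theta\big)\Theta^{*-1/2}}{\mathrm{tr}(\Theta\Theta^{*-1})}.$$
This matrix is positive semidefinite with trace at most one. For a fixed graph and a fixed $U$, its entries are ratios of polynomials of degree at most $4d$ in the free entries of $(\Theta,g)$. There are at most $(d+m)+(d+2m)\le p$ such entries.

Let $\mathcal B$ be the event that there exist $\Theta$, $g$, a set $J\subseteq[n]$ of size $q$, and sets $(U_i)_{i\in J}$ such that the matrices $F_i=F(\Theta,g,U_i)$ satisfy
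$$\mathrm{tr}F_i\ge\alpha/2,\qquad\|\xi_i\|^2\le b,\qquad\xi_i^\top F_i\xi_i\le\zeta\qquad(i\in J).\tag{B.2}$$
The graph, $J$ and $(U_i)$ can be chosen in at most $d^{2m}(4e/\alpha)^q4^{dq}$ ways. For each choice, apply Lemma A.2 to $(F_i)_{i\in J}$ on the set of parameters for which the columns are independent and the trace conditions hold. This gives a deterministic $\zeta$-net with at most $(Cd^3q/\zeta)^p$ points.

If (B.2) holds, some net point $(F_i')$ satisfies $\xi_i^\top F_i'\xi_i\le\zeta+db\zeta\le2db\zeta$ for all $i\in J$. Each $F_i'$ has an eigenvalue of at least $\alpha/(2d)$. Considering only the component of $\xi_i$ along that eigenvector, and using independence, we see that this has probability at most $(4d^2b\zeta/\alpha)^{q/2}$ for a fixed net point.

Since $2m\le q$, $p\le q/4$, $p\le3d^2$ and $q^p\le e^qp^p$, the union bound gives
$$\mathbb P(\mathcal B)\le\big((2d/\alpha)^C\,4^d\,\zeta^{1/4}\big)^q.$$
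Choose $\zeta$ so that the base equals $1/e$. Then $\mathbb P(\mathcal B)\le e^{-d}$ and $\log(b/\zeta)\le C(d+\log(1/\alpha))$. From now on, assume that $\mathcal B$ does not occur.

*Step 2: feasible matrices are not too large.* Let $\Theta$ be feasible. Choose $U_i$ to index a basis of $L_i$ among the columns of $[I,g]$, and let $P_i$ and $F_i$ be the corresponding matrices from Step 1. Lemma A.1, applied to $\Theta$, gives $\sum_i(I-P_i)\succeq\alpha nI$. Hence $\sum_i\mathrm{tr}F_i\ge\alpha n$, and at least $\alpha n/2$ indices have $\mathrm{tr}F_i\ge\alpha/2$.

By (R1) and Markov's inequality, at most $\alpha n/8$ indices have $\|\xi_i\|^2>b$, and at most $\alpha n/8$ have $\|\eta_i\|^2>b$. Discarding these leaves at least $q$ indices. By (B.1), $(I-P_i)M\xi_i=(I-P_i)\eta_i$, so each remaining index satisfies
$$\xi_i^\top F_i\xi_i\le b/\|M\|_F^2.$$
Because $\mathcal B$ does not occur, $\|M\|_F^2\le b/\zeta$. Thus $\Theta\preceq(b/\zeta)\Theta^*$.

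*Step 3: retained matrices are not too small.* If $\Theta\in\mathcal K$, then $\det\Theta\ge\frac12\det\Theta^*$, since $\Theta^*$ is feasible. All eigenvalues of $\Theta^{*-1}\Theta$ are at most $b/\zeta$, so the smallest is at least $\frac12(\zeta/b)^{d-1}$. Therefore $\Lambda(\Theta,\Theta^*)\le Cd(d+\log(1/\alpha))$. ∎

### B.2 Proof of Theorem 4.4

By (R1) and (R2), there is an absolute constant $c_1>0$ such that, when $n\ge Cd$,
$$\tfrac n2I\preceq\sum_{i\notin J}\eta_i\eta_i^\top\preceq2nI\qquad\text{whenever }|J|\le c_1n.\tag{B.3}$$
The same holds for $(\xi_i)$.

Let $M=\Theta^{*1/2}\Theta^{-1/2}$, $\Gamma=M^\top M$ and $\delta_i=M\eta_i-\xi_i=\Theta^{*1/2}(Y_i-X_i)$. Choose $G^*\in\mathbb G$ with $\Theta^*\in\mathcal P(G^*)$. Call an ordered pair $(i,j)$ *separated* if $D_i$ and $D_j$ do not touch in $G^*$. For such a pair, Lemma A.1(i) gives $\langle\delta_i,\delta_j\rangle=0$, that is,
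$$\eta_i^\top\Gamma\eta_j=\langle M\eta_i,\xi_j\rangle+\langle\xi_i,M\eta_j\rangle-\langle\xi_i,\xi_j\rangle.\tag{B.4}$$

At most $(2m+d)(2n_2)^2$ pairs are not separated, and this is at most $c_1^2n^2$ when $c$ is small. So all but $c_1n$ indices $i$ are separated from all but $c_1n$ indices $j$.

Square (B.4) and sum over separated pairs. On the left, apply the lower bound in (B.3) first in $j$ and then in $i$. On the right, extend the sum to all pairs and apply the upper bound. This gives
$$\tfrac14n^2\|\Gamma\|_F^2\le3\big(8n^2\,\mathrm{tr}\,\Gamma+4n^2d\big).$$
Since $\mathrm{tr}\,\Gamma\le\sqrt d\,\|\Gamma\|_F$, we obtain $\|\Gamma\|_F\le97\sqrt d$. Hence $\Theta^*\preceq97\sqrt d\,\Theta$. The argument is symmetric in $(\Theta^*,\xi)$ and $(\Theta,\eta)$, so also $\Theta\preceq97\sqrt d\,\Theta^*$. ∎

### B.3 Proof of Theorem 4.5(a)

Keep $M$ and $\delta_i$ from Section B.2. Put $\Delta=MM^\top-I$, $\lambda=\max\{1,\|M\|^2\}$ and $\bar\epsilon=\epsilon\log(e/\epsilon)$. Let $P_i$ be the orthogonal projection onto $\Theta^{*1/2}L_i$, so that $\delta_i=P_i\delta_i$.

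Fix a unit vector $w$ and put $a_i=\|P_iw\|^2$. By (R1) for both samples, and then by Cauchy–Schwarz,
$$\begin{aligned}|w^\top\Delta w|&\le C\lambda\sqrt{\frac dn}+\Big|\frac1n\sum_i\langle w,\delta_i\rangle\langle w,M\eta_i+\xi_i\rangle\Big|\\&\le C\lambda\sqrt{\frac dn}+\Big(\frac1n\sum_i\|\delta_i\|^2\Big)^{1/2}\Big(\frac1n\sum_ia_i\langle w,M\eta_i+\xi_i\rangle^2\Big)^{1/2}.\end{aligned}$$

For the first factor, note that $P_i=\Pi_{A,U_i}$ with $A=\Theta^{*1/2}[I,g]$ and $U_i=S_i\cup(d+T_i)$. These sets are $n_2$-admissible. The row space of $P_iM$ is spanned by the columns $U_i$ of $M^\top A$. Therefore
$$\|\delta_i\|\le\|M\|\,\|\Pi_{M^\top A,U_i}\eta_i\|+\|\Pi_{A,U_i}\xi_i\|.$$
By (R3), $n^{-1}\sum_i\|\delta_i\|^2\le C\lambda d\,(\bar\epsilon+d\log n/n)$.

For the second factor, $0\le a_i\le1$, and Lemma A.1 applied to $\Theta^*$ gives $\sum_ia_i\le2kn_2$. The weighted sum is therefore at most the sum of the $\min\{n,\lceil2kn_2\rceil\}$ largest unweighted terms. By (R2),
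$$\frac1n\sum_ia_i\langle w,M\eta_i+\xi_i\rangle^2\le C\lambda(k\bar\epsilon+d/n).$$

Combining these bounds and using $n\ge kd^2\log^2n$, we get
$$\|\Delta\|\le C\lambda\Big(\sqrt{d/n}+\sqrt{kd}\,\big(\bar\epsilon+d\log n/n\big)\Big)\le C'\lambda\psi.$$
Finally, $\lambda\le1+\|\Delta\|$. If $C'\psi\le1/4$, then $\|\Delta\|\le\frac43C'\psi\le\frac13$, and so $\Lambda(\Theta,\Theta^*)\le2\|\Delta\|\le C\psi$. ∎

## C Proofs of the Impossibility Results

### C.1 Proof of Theorem 4.1(b)

Say that a graph $G$ has a *$(k,r)$-obstruction* if it has an $r$-admissible sequence $B_1,\dots,B_k$ with the following property. For all $R,\delta>0$, there are $\Theta,\Theta'\in\mathcal P(G)$ with $\Lambda(\Theta,\Theta')>2R$ such that, for every $a$, the two Gaussian marginals on the complement of $B_a$ are at total variation distance less than $\delta$.

*Step 1: obstructions prevent estimation.* Suppose that $n_2\ge r\lceil n/(2k)\rceil$. Split the rows into $2k$ groups $J_1,\dots,J_k,J_1',\dots,J_k'$, each of size at most $\lceil n/(2k)\rceil$.

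Under $\Theta$, the adversary redraws the coordinates $B_a$ of each row in $J_a$ from their conditional law under $\Theta'$, given the other coordinates. Under $\Theta'$, it redraws the coordinates $B_a$ of each row in $J_a'$ from their conditional law under $\Theta$. Both adversaries respect the budget.

In both experiments the rows are independent, and the two laws of each row are within $\delta$ in total variation. The $\Lambda$-balls of radius $R$ about $\Theta$ and $\Theta'$ are disjoint. Hence the two success probabilities sum to at most $1+n\delta$, and $\delta$ is arbitrary.

*Step 2: $K_t$ has a $(t,1)$-obstruction.* Take $B_a=\{a\}$, $\Theta=I+\tau\mathbf1\mathbf1^\top$ and $\Theta'=I+\tau^2\mathbf1\mathbf1^\top$. As $\tau\to\infty$, their distance diverges. Both covariance matrices converge to $I-\mathbf1\mathbf1^\top/t$, whose proper principal submatrices are positive definite. So the total variation distance between the marginals off $B_a$ tends to zero.

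*Step 3: transferring obstructions.* A quadratic form *lives on* $G$ if its matrix vanishes at the non-edges of $G$. Say that $G$ *simulates $H$ with load $b$* if there is an injective linear map $\Phi:\mathbb R^{V(H)}\to\mathbb R^{V(G)}$, with at most $b$ nonzero entries in each row, such that:

- the range of $\Phi$ is the kernel of a positive semidefinite form $Q_0$ living on $G$;
- every form $Q$ living on $H$ equals $\widetilde Q\circ\Phi$ for some form $\widetilde Q$ living on $G$.

We claim that a $(k,r)$-obstruction for $H$ then yields a $(k,br)$-obstruction for $G$.

Choose $\Psi$ so that $[\Phi,\Psi]$ is invertible and $Q_0(\Psi z)=\|z\|^2$. For a positive definite form $Q$ on $H$, let $Q_\tau=\widetilde Q+\tau^2Q_0$, which lives on $G$. In the coordinates $y=\Phi x+\Psi z/\tau$,
$$Q_\tau(y)=\widetilde Q(\Phi x+\Psi z/\tau)+\|z\|^2\longrightarrow Q(x)+\|z\|^2\qquad(\tau\to\infty).$$
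Thus $Q_\tau$ is positive definite for large $\tau$. Under the Gaussian law with precision form $Q_\tau$, the law of $(x,z)$ converges in total variation to the product of the law given by $Q$ and a standard Gaussian.

Apply this to both forms $Q,Q'$ supplied by the obstruction, using the same coordinates. By invariance, $\Lambda(Q_\tau,Q_\tau')\to\Lambda(Q,Q')$.

Let $\widetilde B_a$ be the set of rows of $\Phi$ that have a nonzero entry in a column of $B_a$. These sets are $br$-admissible. The coordinates of $y$ outside $\widetilde B_a$ are the same function of $(x_{B_a^c},z)$ under both laws. Their two marginals are therefore at distance less than $\delta$ for large $\tau$. This proves the claim.

*Step 4: minors.* If $H$ is a minor of $G$, then $G$ simulates $H$ with load one. Let $\Phi x$ equal $x_u$ on the branch set of $u$, and zero outside the branch sets. Let $Q_0$ be the sum of $(y_v-y_{v'})^2$ over edges inside branch sets, plus the sum of $y_v^2$ over the remaining vertices. Every monomial living on $H$ is the pullback of a monomial living on $G$.

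With Step 2, this gives every graph $G$ an $(h(G),1)$-obstruction. Step 1 then proves the theorem when $n_2\ge\lceil n/(2h)\rceil$.

*Step 5: grids.* Let $W_t$ be the following graph on the points of $[2t+1]^2$ that have at least one even coordinate. For $i,j\in[t]$, join $(2i,2j)$ to its four lattice neighbors, and join each of $(2i,2j\pm1)$ to each of $(2i\pm1,2j)$.

The graph $W_t$ simulates $K_{t,t}$ with load two. For $u,v\in\mathbb R^t$, define $y=\Phi(u,v)$ by
$$y_{(2i,\,\mathrm{odd})}=u_i,\qquad y_{(\mathrm{odd},\,2j)}=v_j,\qquad y_{(2i,2j)}=u_i+v_j,$$
and let
$$Q_0(y)=\sum_{i,j\in[t]}\ \sum_{\sigma,\sigma'=\pm1}\big(y_{(2i,2j)}-y_{(2i,2j+\sigma)}-y_{(2i+\sigma',2j)}\big)^2.$$
Each term involves a triangle of $W_t$, so $Q_0$ lives on $W_t$. If $Q_0(y)=0$, opposite neighbors of every point $(2i,2j)$ carry equal values. It follows that the kernel of $Q_0$ is exactly the range of $\Phi$. Each $u_i^2$ and $v_j^2$ is the square of a coordinate of $y$, and each $u_iv_j$ is a product across an edge.

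Contracting $t-1$ edges of a perfect matching shows that $K_{t+1}$ is a minor of $K_{t,t}$. Hence $W_t$ has a $(t+1,2)$-obstruction.

Next, $W_t$ is a minor of the grid on $\{3,\dots,6t+3\}^2$, which has side $6t+1$. Represent each vertex $x$ by the point $3x$ together with its lattice neighbors. This realizes all horizontal and vertical edges. Each unit cell of $[2t+1]^2$ leaves an unused $2\times2$ block adjacent to the sets representing its corners. The cell contains exactly one diagonal edge of $W_t$, which we realize by adding the block to one of its ends.

If $\ell\ge7$, take $t=\lfloor(\ell-1)/6\rfloor$. Then $t+1\ge\ell/6$, and Steps 1 and 4 prove the theorem when $n_2\ge2\lceil3n/\ell\rceil$. If $\ell\le6$, this condition forces $n_2=n$, which Step 4 already covers. ∎

Parts (a) and (b) of Theorem 4.1 give the displayed bounds on $\epsilon^*$ on letting $n\to\infty$, because $1-2e^{-d}>2/3$.

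### C.2 Proof of Theorem 4.5(b)

Put $t=k-1$. Let $\Omega$ be the $(d-1)\times(d-1)$ block diagonal matrix with $\lfloor(d-1)/t\rfloor$ blocks $I_t+\mathbf1\mathbf1^\top$ and the identity on the remaining coordinates. Let $\Theta_\beta$ be the precision matrix of $(U,W)$, where
$$U\sim N(0,1),\qquad W\mid U\sim N(\beta U,\Omega^{-1}).$$
Its graph has treewidth at most $t$.

Write $\rho=\|\Omega^{1/2}(\beta-\beta')\|$. The eigenvalues of $\Theta_\beta^{-1}\Theta_{\beta'}$ equal one, except for a pair with product $1$ and sum $2+\rho^2$. Hence
$$\Lambda(\Theta_\beta,\Theta_{\beta'})=2\operatorname{arsinh}(\rho/2).\tag{C.1}$$

*The sampling term.* Use no corruption, and give $\Omega^{1/2}\beta$ the prior $N(0,I/n)$. The posterior is Gaussian with covariance $I/(n+\sum_iU_i^2)$, and $\sum_iU_i^2\le4n$ with probability at least $3/4$.

Let $u=c\sqrt{d/n}\le1$. By (C.1), the values of $\Omega^{1/2}\beta$ with $\Lambda(\widehat\Theta,\Theta_\beta)\le u$ lie in a ball of radius $3u$. On the event above, this ball has posterior probability at most $\mathbb P(\chi^2_{d-1}\le45c^2d)$, which is at most $1/4$ for small $c$. So for some $\beta$, the error exceeds $u$ with probability at least $1/2$.

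*The corruption term.* If $n_2\le d$, then $\epsilon\sqrt{kd}\le\sqrt{d/n}$ and we are done. Assume $n_2>d$. Let $\beta$ equal $\epsilon/20$ on the blocks and zero elsewhere, so that
$$\|\Omega^{1/2}\beta\|^2=(\epsilon/20)^2\,t(t+1)\lfloor(d-1)/t\rfloor\ge(\epsilon/20)^2kd/4.$$

Given $U$, move the mean of $W$ from $0$ to $\beta U$ one coordinate at a time. At each step, the joint law of the other coordinates is unchanged. The conditional law of the current coordinate is normal with variance $1/2$, and its mean moves by $\epsilon|U|/20$. A maximal coupling therefore changes only that coordinate, and does so with probability at most $\epsilon|U|/20$. Composing these couplings transforms a sample from $\Theta_0$ into a sample from $\Theta_\beta$, changing each coordinate with probability at most $\epsilon/20$.

Under $\Theta_0$, the adversary applies this coupling independently to all rows, unless doing so would exceed the budget. By the binomial tail bound, the exception has probability at most $d(e/20)^{n_2}<0.1$. Under $\Theta_\beta$, the adversary does nothing. The two experiments are within $0.1$ in total variation. By (C.1), in one of them the error is at least $c\min\{1,\epsilon\sqrt{kd}\}$ with probability at least $0.45$.

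The larger of the two terms gives the result. ∎

## D Proof of Corollary 4.2

Each item follows from Theorem 4.1.

1. Bounded treewidth bounds $\gamma$. By the grid theorem (Robertson & Seymour, 1986), a class of unbounded treewidth has unbounded $\ell$.

2. A chordal graph has $h=\mathrm{tw}+1=\omega$, and a cycle has $h=\mathrm{tw}+1=3$.

3. Both families have $\gamma\le t$ and contain $K_t$ padded with isolated vertices.

4. Since $m\le sd/2$, we have $\gamma\le1+\sqrt{sd}$. Conversely, let $j=\lceil\sqrt{d/(s-2)}\rceil$ and $t=\lfloor d/j\rfloor$. Take $t$ disjoint paths with $j$ vertices each. Because $t\le j(s-2)$, we can join every two paths by an edge while using each vertex at most $s-2$ times. The resulting graph has maximum degree at most $s$ and a $K_t$ minor. Always $t\ge\sqrt{(s-2)d}/4$, and in the stated limit $t=(1+o(1))\sqrt{sd}$.

5. A planar graph of treewidth at least $6t-4$ has a $t\times t$ grid minor (Robertson et al., 1994). Hence $w+1\le6\ell+2\le8\ell$.

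6. With probability tending to one, both $h$ (Bollobás et al., 1980) and $h_f$ (Fox, 2011, Theorem 3) equal $(1+o(1))\,d/\sqrt{\log_2d}$. ∎
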